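\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{A Pursuit Game for the Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a pursuit game for a heat equation on a bounded $C^2$ domain. The pursuer and the evader act on open sets $\omega_1$ and $\omega_2$, with $|\partial\omega_2|=0$, by controls whose $L^2$ norms are at most $M_1$ and $M_2$ at each time. The pursuer cannot foresee the evader's control. For any bounded potential, we prove that he can force all small initial states to zero if and only if $\omega_2\subset\omega_1$ (modulo null sets), $M_2\le M_1$, and at least one of these two relations is strict. For the zero potential, we find the exact asymptotics of the least terminal distance that he can guarantee. It is $(\frac{\pi}{8}L^2+o(1))M_2/\log M_1$ as $M_1\to\infty$, where $L$ is the supremum over $\omega_2$ of the intrinsic distance to $\omega_1$. A second law, with the constant $\pi/4$, describes the limit $M_1\uparrow M_2$ for strictly nested regions and small initial states.
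\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain of class $C^2$, and let $T>0$. Let $\omega_1$ and $\omega_2$ be nonempty open subsets of $\Omega$. They may overlap, and we suppose that $\partial\omega_2$ has Lebesgue measure zero. We write $\chi_E$ for the characteristic function of a set $E$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(\Omega)$. Two players act on the equation
\begin{equation}\label{heat}
\left\{
\begin{array}{lll}
\partial_t y-\Delta y+a(x,t)y=\chi_{\omega_1}u_1+\chi_{\omega_2}u_2&\mbox{in}&\Omega\times (0,T),\\
y=0&\mbox{on}&\partial\Omega\times (0,T),\\
y(0)=y_0&\mbox{in}&\Omega,
\end{array}\right.
\end{equation}
where $a\in L^\infty(\Omega\times(0,T))$ and $y_0\in L^2(\Omega)$. Its solution is written $y(\cdot;u_1,u_2)$. Given $M_1,M_2>0$, player $i$ takes his control from
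\[
\mathcal U_i\triangleq\{u\in L^\infty(0,T;L^2(\Omega)):\ \|u(t)\|\le M_i\ \mbox{ for a.e. }t\}.
\]

Wang, Yang and Yu \cite{WYY} studied this system for disjoint regions, with each player minimizing the distance from $y(T)$ to a target of his own. They proved that an open-loop Nash equilibrium exists and that at least one of its two controls is bang-bang. An equilibrium, however, promises a player nothing if his opponent deviates. We ask what the first player can guarantee against every behaviour of the second. We take his target to be $0$, and call the two players the pursuer and the evader.

Following \cite{EK}, a \emph{strategy} is a map $\alpha:\mathcal U_2\to\mathcal U_1$ such that, for every $t$, the restriction of $\alpha[u_2]$ to $(0,t)$ depends only on the restriction of $u_2$ to $(0,t)$. A strategy is a \emph{sampled feedback} if there are times $0=s_0<s_1<\cdots\to T$, fixed in advance, such that the control on $(s_j,s_{j+1})$ depends only on $y(s_0),\dots,y(s_j)$. The \emph{value} of the game is
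\[
V\triangleq\inf_{\alpha}\ \sup_{u_2\in\mathcal U_2}\|y(T;\alpha[u_2],u_2)\|,
\]
where the infimum is over all strategies. Our problem is the following.

\medskip
{\bf (P)}\; Is there a strategy $\alpha$ with $y(T;\alpha[u_2],u_2)=0$ for all $u_2\in\mathcal U_2$? If there is none, how large is $V$?
\medskip

In the language of Isaacs \cite{Isaacs}, these are the game of kind and the game of degree. In the language of control theory, {\bf (P)} asks what remains of null controllability under a bounded disturbance that is not known in advance. Our first theorem gives the condition for capture.

\begin{Theorem}\label{kind}
The following statements are equivalent.
\begin{itemize}
\item[(i)] We have $|\omega_2\setminus\omega_1|=0$ and $M_2\le M_1$, and at least one of the inequalities $|\omega_1\setminus\omega_2|>0$ and $M_2<M_1$ holds.
\item[(ii)] There is $r>0$ such that, whenever $\|y_0\|\le r$, some sampled feedback $\alpha$ satisfies $y(T;\alpha[u_2],u_2)=0$ for all $u_2\in\mathcal U_2$.
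\item[(iii)] There are $y_0\ne0$ and a strategy $\alpha$ such that, for every $u_2\in\mathcal U_2$, the state $y(\cdot;\alpha[u_2],u_2)$ vanishes at some time in $(0,T]$.
\end{itemize}
If $a=0$ and (i) holds, then the conclusion of (ii) holds for each $y_0\in L^2(\Omega)$ once $T$ is large enough.
\end{Theorem}

The theory of linear pursuit goes back to Pontryagin \cite{Pontryagin} and to Krasovskii and Subbotin \cite{KS}. Feedback strategies and value functions in infinite dimensions were studied in \cite{Osipov} and \cite{KSS}. The explicit capture conditions for parabolic equations that we know of, such as those in \cite{Ibragimov} and \cite{ST}, concern players who act on all of $\Omega$, so that the equation splits into Fourier modes.

The delicate case of Theorem~\ref{kind} is $M_1=M_2$. In Pontryagin's first method, the pursuer cancels the evader's control and steers with what is left, namely the geometric difference of the two control sets. For equal bounds this difference is $\{0\}$. Nevertheless, an arbitrarily small extra region lets the pursuer win. By leaving uncancelled a part of size $N^2$, he frees a control of size $N$ on that region. We combine this observation with the extremal shift of \cite{KS, Osipov} and with a time iteration in the spirit of \cite{LTT}.

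Theorem~\ref{kind} shows that the critical bound of the pursuer is $M_2$ if $|\omega_2\setminus\omega_1|=0$, and is infinite otherwise. Our second theorem describes the value near these two thresholds. For a nonempty open set $\omega\subset\Omega$, let $d_\omega(x)$ be the infimum of the lengths of the paths in $\Omega$ from $x$ to $\omega$, and put
\[
L(\omega)\triangleq\sup_{x\in\omega_2}d_\omega(x).
\]

\begin{Theorem}\label{degree}
Let $a=0$, and fix $T$ and $M_2$.
\begin{itemize}
\item[(i)] For every $y_0\in L^2(\Omega)$,
\[
\lim_{M_1\to\infty}V\log M_1=\frac{\pi}{8}\,M_2\,L(\omega_1)^2 .
\]
\item[(ii)] Suppose that $\omega_2\subset\omega_1$ and $\omega_1\setminus\overline{\omega_2}\ne\emptyset$. There is $r>0$ such that, whenever $\|y_0\|\le r$,
\[
\lim_{M_1\uparrow M_2}\frac{V\,|\log(M_2-M_1)|}{M_2-M_1}=\frac{\pi}{4}\,L(\omega_1\setminus\overline{\omega_2})^2 .
\]
\end{itemize}
\end{Theorem}

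No convexity or geometric control condition is needed. Part (i) covers the disjoint regions of \cite{WYY}, for which $L(\omega_1)>0$, and its upper bound is obtained with only two measurements of the state. The loss of order $1/\log M_1$ is caused by lack of information: a pursuer who knows $u_2$ in advance, as in an open-loop equilibrium, loses only $O(1/\log^2M_1)$ (Remark~\ref{open}). We do not know whether the constants persist for time-dependent potentials.

Theorem~\ref{degree} is related to the cost of fast controls. Null control in time $\tau$ costs at most $e^{C/\tau}$ \cite{FZ1, FZ2}. Miller \cite{Miller} showed that $C$ is at least one quarter of the squared maximal distance to the control region. Laurent and L\'eautaud \cite{LL2} showed that $C$ cannot be bounded above in terms of this distance. For further results see \cite{DE}, \cite{Glass} and \cite{BHT}. In contrast, the asymptotics of $V$ depend on the geometry only through a distance. The Gaussian decay of the heat kernel suggests the constant $1/4$ in part (i). The additional factor $\pi/2$ appears because the pursuer must also keep the terminal state small between $\omega_1$ and $\omega_2$.

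Since the evader chooses his control in a noncompact ball, the proof needs estimates that are uniform over all disturbances. We pass to the wave equation by the Kannai formula \cite{Kannai}. We then propagate the smallness of its low frequencies at the optimal speed, an idea due to Tataru \cite{Tataru} and to Laurent and L\'eautaud \cite{LL1}. Near the boundary we use the passage to an elliptic equation introduced by Robbiano \cite{Robbiano}. We prove directly the version of these arguments that we need.

Section 2 proves Theorem~\ref{kind}. Section 3 contains two lemmas on fast controls, from which Theorem~\ref{degree} is deduced in Section 4.

\section{Capture criterion}

All parabolic equations below carry the homogeneous Dirichlet condition. We need two lemmas. The first follows from \cite[Theorem 3.1]{FZ2}.

\begin{Lemma}\label{null}
Let $\omega\subset\Omega$ be open and nonempty. There is $C_0>0$, depending only on $\Omega$, $\omega$, $T$ and $\|a\|_\infty$, with the following property. For all $0\le t'<t''\le T$ and $v\in L^2(\Omega)$, there is $w$ with
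\[
\|w\|_{L^\infty(t',t'';L^2(\Omega))}\le e^{C_0/(t''-t')}\|v\|
\]
such that the solution of $\partial_t\bar y-\Delta\bar y+a\bar y=\chi_\omega w$, $\bar y(t')=v$, satisfies $\bar y(t'')=0$.
\end{Lemma}

The second is a form of the extremal shift.

\begin{Lemma}\label{shift}
Let $s_0<\dots<s_n$ be points of $[0,T]$ with $s_{j+1}-s_j\le h$. Let $\partial_t\xi-\Delta\xi+a\xi=f$ on $(s_0,s_n)$, with $\xi(s_0)=0$ and $\|f(t)\|\le K$. Suppose that, for some $\gamma\ge0$ and all $j$,
\[
\langle\xi(s_j),f(t)\rangle\le\gamma\|\xi(s_j)\|\quad\mbox{for a.e. }t\in(s_j,s_{j+1}).
\]
Then $\max_t\|\xi(t)\|\le C_1(\gamma+Kh^{1/4})$, where $C_1$ depends only on $T$ and $\|a\|_\infty$.
\end{Lemma}

\begin{proof}
The energy estimates give $\|\partial_t\xi\|_{L^2(s_0,s_n;L^2(\Omega))}\le CK$. Hence $\|\xi(t)-\xi(s_j)\|\le CK\sqrt h$ on $(s_j,s_{j+1})$. With $E\triangleq\max_t\|\xi(t)\|$, we get
\[
\frac12\frac{d}{dt}\|\xi\|^2\le\|a\|_\infty\|\xi\|^2+\gamma E+CK^2\sqrt h .
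\]
Gronwall's inequality yields $E^2\le C(\gamma E+K^2\sqrt h)$, which implies the claim.
\end{proof}

For $v\in L^2(\Omega)$ we set $\mathbf n(v)\triangleq\chi_{\omega_2}v/\|\chi_{\omega_2}v\|$, with $\mathbf n(v)\triangleq0$ if $\chi_{\omega_2}v=0$.

\begin{proof}[Proof of Theorem~\ref{kind}]
Clearly (ii) implies (iii). The remaining assertions are proved in three steps.

\medskip
\emph{Step 1. We show that (i) implies (ii) and the last assertion of the theorem.}

Put $\omega\triangleq\omega_1$ if $M_2<M_1$. If $M_2=M_1$, put $\omega\triangleq\omega_1\setminus\overline{\omega_2}$, which is nonempty because $|\partial\omega_2|=0$. There is $N_*\in(0,M_2)$ such that, for $0\le N\le N_*$,
\begin{equation}\label{split}
\|w\|\le N,\quad \|v\|\le M_2-N^2/M_2\quad\Longrightarrow\quad\|\chi_\omega w+\chi_{\omega_2}v\|\le M_1 .
\end{equation}
In the first case this follows from the triangle inequality. In the second case the two terms are orthogonal, and $N^2+(M_2-N^2/M_2)^2\le M_2^2$. In both cases $\chi_\omega w+\chi_{\omega_2}v$ vanishes a.e.\ outside $\omega_1$.

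Let $q=3/2$. For $B>0$ and $k\ge0$ set
\[
t_k\triangleq T(1-q^{-k}),\qquad r_k\triangleq e^{-Bq^k},\qquad
N_k\triangleq e^{C_0/(t_{k+1}-t_k)}r_k=e^{-(B-3C_0/T)q^k}.
\]
Since $q<2$, we can fix $B$ so large that
\[
N_k\le N_*\quad\mbox{and}\quad 2C_1N_k^2/M_2\le r_{k+1}\quad\mbox{for all }k\ge0 .
\]
Fix a partition of each $[t_k,t_{k+1}]$ whose mesh $h_k$ satisfies $2M_2h_k^{1/4}\le N_k^2/M_2$.

Suppose that $\|y(t_k)\|\le r_k$. Let $w$ and $\bar y$ be given by Lemma~\ref{null} on $(t_k,t_{k+1})$ with $v=y(t_k)$, so that $\|w(t)\|\le N_k$. Put $\xi\triangleq y-\bar y$. On each interval $(s_j,s_{j+1})$ of the partition, the pursuer plays
\[
u_1(t)=\chi_\omega w(t)-(M_2-N_k^2/M_2)\,\mathbf n(\xi(s_j)).
\]
This is admissible by \eqref{split}. The source term in the equation for $\xi$ is
\[
f=\chi_{\omega_2}u_2-(M_2-N_k^2/M_2)\,\mathbf n(\xi(s_j)).
\]
Thus, for every $u_2\in\mathcal U_2$, Lemma~\ref{shift} applies with $K=2M_2$ and $\gamma=N_k^2/M_2$. It gives
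\[
\|y(t_{k+1})\|=\|\xi(t_{k+1})\|\le 2C_1N_k^2/M_2\le r_{k+1}.
\]
If $\|y_0\|\le r_0$, we conclude that $y(t_k)\to0$, and hence $y(T)=0$. This proves (ii).

Now let $a=0$, and let $r$ be the radius in (ii) for the horizon $1$. On $(0,T-1)$ the pursuer uses the above rule with $w=0$, with $N_k$ replaced by $0$, and with $\bar y(t)=e^{t\Delta}y_0$. For a fine partition, $\|y(T-1)\|\le\|e^{(T-1)\Delta}y_0\|+r/2$. This is at most $r$ for large $T$, and he then applies (ii) on $(T-1,T)$.

\medskip
\emph{Step 2. We show that (iii) fails if $\chi_{\omega_1}=\chi_{\omega_2}$ a.e.\ and $M_1=M_2$.}

Let $y_0\ne0$ and let $\alpha$ be a strategy. By backward uniqueness \cite{BT}, the free solution $\bar y\triangleq y(\cdot;0,0)$ satisfies $\min_{[0,T]}\|\bar y\|>0$. Take a partition $(s_j)$ of $[0,T]$, put $\xi\triangleq y(\cdot;\alpha[u_2],u_2)-\bar y$, and set $u_2\triangleq-M_2\mathbf n(\xi(s_j))$ on $(s_j,s_{j+1})$. This defines $u_2$ by induction on $j$, since $\xi(s_j)$ depends only on the restriction of $u_2$ to $(0,s_j)$. Lemma~\ref{shift} applies with $\gamma=0$. For a fine partition we obtain $\max\|\xi\|<\min\|\bar y\|$, so the state never vanishes.

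\medskip
\emph{Step 3. We show that (iii) fails if $M_2>M_1$ or $|\omega_2\setminus\omega_1|>0$.}

In either case, by density, there is $\phi\in C_c^\infty(\Omega)$ with $M_2\|\chi_{\omega_2}\phi\|>M_1\|\chi_{\omega_1}\phi\|$. Let $p_n\triangleq\phi\cos(nx_1)$. By the Riemann--Lebesgue lemma,
\begin{equation}\label{gap}
M_2\|\chi_{\omega_2}p_n\|-M_1\|\chi_{\omega_1}p_n\|\to3\beta\quad\mbox{for some }\beta>0 .
\end{equation}
Suppose that (iii) holds, and let the evader use the time-independent control $u_2=M_2\mathbf n(p_n)$. The resulting state $y_n$ vanishes at some time $T_n\le T$. As $y_0\neq0$ and the controls are bounded, $T_n\ge2t_*$ for some $t_*>0$ independent of $n$. The functions $\partial_ty_n-\Delta y_n$ are bounded in $L^\infty(0,T;L^2(\Omega))$. By parabolic smoothing, $\{y_n\}$ is therefore relatively compact in $C([t_*,T];H_0^1(\Omega))$.

The function $m_n(t)\triangleq\langle y_n(t),p_n\rangle$ satisfies
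\begin{align*}
m_n'+n^2m_n={}&\langle\chi_{\omega_1}u_1+\chi_{\omega_2}u_2,p_n\rangle-\langle ay_n,p_n\rangle\\
&+\int_\Omega\big(y_n\Delta\phi-2\partial_{x_1}(y_n\partial_{x_1}\phi)\big)\cos(nx_1)\,dx .
\end{align*}
The first term on the right is at least the quantity in \eqref{gap}. By compactness, the last term tends to $0$ uniformly on $[t_*,T]$. By equicontinuity and $y_n(T_n)=0$, there is $\theta\in(0,t_*)$, independent of $n$, such that $|\langle ay_n,p_n\rangle|\le\beta$ a.e.\ on $(T_n-\theta,T_n)$. For large $n$ we thus have $m_n'+n^2m_n\ge\beta$ on this interval, and
\[
0=m_n(T_n)\ge\beta n^{-2}(1-e^{-n^2\theta})-Ce^{-n^2\theta}>0,
\]
a contradiction.

Steps 2 and 3 cover all cases in which (i) fails. Hence (iii) implies (i).
\end{proof}

\section{Range of fast controls}

From now on $a=0$, and $A$ is the operator $-\Delta$ with the Dirichlet condition. Let $\omega\subset\Omega$ be open and nonempty. We write
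\[
\omega^\ell\triangleq\{x\in\Omega:d_\omega(x)<\ell\},\qquad
Z_\tau w\triangleq\int_0^\tau e^{-\sigma A}\chi_\omega w(\tau-\sigma)\,d\sigma,
\]
and $G_\sigma(r)\triangleq(4\pi\sigma)^{-1/2}e^{-r^2/(4\sigma)}$. The spectral theorem gives the Kannai formula
\begin{equation}\label{kannai}
e^{-\sigma A}\cos(z\sqrt A)=\int_{\mathbb R}G_\sigma(z-r)\cos(r\sqrt A)\,dr\qquad(z\in\mathbb C,\ \Re\sigma>0).
\end{equation}
Waves travel at speed one, so
\begin{equation}\label{speed}
\psi=0\ \mbox{ in }\omega^\ell\quad\Longrightarrow\quad\cos(r\sqrt A)\psi=0\ \mbox{ in }\omega\ \mbox{ for }|r|\le\ell .
\end{equation}

We show that controls of size $e^{\pi R^2/(8\tau)}$, acting for a short time $\tau$, have range $R$. The first lemma says that they have no useful effect farther away.

\begin{Lemma}\label{far}
Let $0<R<\ell$. There is $c>0$ such that, for all small $\tau>0$ and all $w\in L^1(0,\tau;L^2(\Omega))$,
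\[
\|Z_\tau w\|_{L^2(\Omega\setminus\omega^\ell)}\le e^{-c/\tau}\Big(\|Z_\tau w\|+e^{-\pi R^2/(8\tau)}\|w\|_{L^1(0,\tau;L^2(\Omega))}\Big).
\]
\end{Lemma}

\begin{proof}
Write $z\triangleq Z_\tau w$ and $K\triangleq\|w\|_{L^1(0,\tau;L^2(\Omega))}$. We may assume $K>0$. Let $\psi$ be a unit vector vanishing in $\omega^\ell$.

\medskip
\emph{Step 1. We reduce the problem to one dimension.}

Put $g(\sigma,s)\triangleq\langle\chi_\omega w(\tau-\sigma),\cos(s\sqrt A)\psi\rangle$. This function is even in $s$, is bounded by $\|w(\tau-\sigma)\|$, and vanishes for $|s|\le\ell$ by \eqref{speed}. Define
\[
F(x)\triangleq\int_0^\tau\!\!\int_0^\infty G_\sigma(x+s)\,g(\sigma,\ell+s)\,ds\,d\sigma .
\]
By \eqref{kannai},
\begin{equation}\label{mirror}
\langle z,\cos(r\sqrt A)\psi\rangle=F(\ell-r)+F(\ell+r)\qquad(0\le r\le\ell).
\end{equation}
In the sector $|\arg x|\le\pi/4$ we have $\Re(x+s)^2\ge\Re(x^2)+s^2$ for $s\ge0$. Hence $F$ is holomorphic inside this sector, and
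\begin{equation}\label{sector}
|F(x)|\le Ke^{-\Re(x^2)/(4\tau)} .
\end{equation}
Put $N\triangleq\sup_{x\ge0}|F(x)|+e^{-\pi R^2/(8\tau)}K$.

\medskip
\emph{Step 2. We show that $F/N$ is exponentially small beyond $R$.}

For $\Re\zeta>0$ let $f(\zeta)\triangleq N^{-1}e^{\zeta/(4\tau)}F(\sqrt\zeta)$. By \eqref{sector}, $|f|\le e^{\pi R^2/(8\tau)}$. Also $|f(\zeta)|\le e^{\zeta/(4\tau)}$ for real $\zeta>0$. In the strip $0<\Re\theta<\pi/2$, where $\Re\cos\theta>0$, consider
\[
H(\theta)\triangleq f\Big(\frac{R^2}{\cos\theta}\Big)\exp\Big(-\frac{R^2}{4\tau}\Big(\theta+\frac1{\cos\theta}-\tan\theta\Big)\Big).
\]
The function $1/\cos\theta-\tan\theta=\tan(\pi/4-\theta/2)$ is bounded in the strip, so $H$ is bounded. On the line $\Re\theta=0$, the number $\cos\theta$ is positive and $\theta-\tan\theta$ is purely imaginary, so $|H|\le1$. On the line $\Re\theta=\pi/2$, the number $\tan(\pi/4-\theta/2)$ is purely imaginary, so $\limsup|H|\le1$ at each of its points. The Phragm\'en--Lindel\"of principle gives $|H|\le1$ in the strip. For real $\theta$ this reads
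\[
|F(x)|\le N\exp\Big(-\frac{R^2}{4\tau}(\tan\theta-\theta)\Big),\qquad x>R,\quad\cos\theta=\frac{R^2}{x^2}.
\]
Thus $|F(x)|\le\varepsilon N$ for $x\ge\ell$, where $\varepsilon=e^{-2c/\tau}$ and $c=c(R,\ell)>0$.

\medskip
\emph{Step 3. We estimate $N$.}

For $0\le x\le\ell$, formula \eqref{mirror} gives $|F(x)|\le\|z\|+|F(2\ell-x)|\le\|z\|+\varepsilon N$. Therefore $(1-\varepsilon)N\le\|z\|+e^{-\pi R^2/(8\tau)}K$. Finally, $|\langle z,\psi\rangle|=2|F(\ell)|\le2\varepsilon N$. Taking the supremum over $\psi$ proves the lemma.
\end{proof}

For the converse we use a three-ball inequality, quoted from \cite[Lemma 3]{AEWZ}.

\begin{Lemma}\label{balls}
Let $D\subset\mathbb R^n$ be a Lipschitz domain, let $X\in\overline D$ and $0<r_1<r_2<r_3$, and put $D_r\triangleq D\cap B(X,r)$. Suppose that $D_{r_3}$ is star-shaped with center $X$. If $U$ is harmonic in $D_{r_3}$ and vanishes on $\partial D\cap B(X,r_3)$, then
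\[
\|U\|_{L^2(D_{r_2})}\le\|U\|_{L^2(D_{r_1})}^{\vartheta}\|U\|_{L^2(D_{r_3})}^{1-\vartheta},\qquad\vartheta=\frac{\log(r_3/r_2)}{\log(r_3/r_1)} .
\]
\end{Lemma}

In the next lemma it is essential for the game that $\tau_0$ does not depend on $v$.

\begin{Lemma}\label{near}
Let $0<\ell<R$ and $\varepsilon>0$. There is $\tau_0>0$ with the following property. For each $\tau\in(0,\tau_0)$ and each $v\in L^2(\Omega)$ vanishing outside $\omega^\ell$, there is $w$ such that
\[
\|w\|_{L^\infty(0,\tau;L^2(\Omega))}\le e^{\pi R^2/(8\tau)}\|v\|\quad\mbox{and}\quad\|e^{-\tau A}v+Z_\tau w\|\le\varepsilon\|v\| .
\]
\end{Lemma}

\begin{proof}
Suppose that the conclusion fails for a sequence $\tau\to0$ and unit vectors $v=v_\tau$. All quantities below are taken along this sequence. We call a quantity \emph{negligible} if it is $O(e^{-c/\tau})$ for some $c>0$.

\medskip
\emph{Step 1. We pass to the dual problem.}

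The set of all $Z_\tau w$ with $\|w\|_{L^\infty(0,\tau;L^2(\Omega))}\le e^{\pi R^2/(8\tau)}$ is convex and symmetric, and its distance from $e^{-\tau A}v$ is at least $\varepsilon$. By separation, there is a unit vector $\psi$ with
\[
\langle v,e^{-\tau A}\psi\rangle-e^{\pi R^2/(8\tau)}\int_0^\tau\|\chi_\omega e^{-\sigma A}\psi\|\,d\sigma\ge\varepsilon .
\]
In particular, the integral is at most $e^{-\pi R^2/(8\tau)}$, and $\|e^{-\tau A}\psi\|_{L^2(\omega^\ell)}\ge\varepsilon$. Put
\[
h\triangleq\tau-\tau^2,\qquad\phi\triangleq\tau^{-2}\int_0^{\tau^2}e^{-sA}\psi\,ds,\qquad W(z)\triangleq\cos(z\sqrt A)e^{-hA}\phi .
\]
Then $\|\phi\|\le1$ and $\|W(0)-e^{-\tau A}\psi\|\le\tau^2/h$. So, for small $\tau$,
\begin{equation}\label{contra}
\|W(0)\|_{L^2(\omega^\ell)}\ge\varepsilon/2 .
\end{equation}
Moreover, for any fixed $R_1\in(0,R)$ and small $\tau$,
\begin{equation}\label{small}
\|\chi_\omega e^{-\sigma A}\phi\|\le\tau^{-2}e^{-\pi R^2/(8\tau)}\le e^{-\pi R_1^2/(8h)}\qquad(0\le\sigma\le h).
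\end{equation}
For real $r$, the function $W(r)$ solves the wave equation. The spectral theorem and elliptic regularity give
\begin{equation}\label{apriori}
\|W(r+i\eta)\|\le e^{\eta^2/(4h)},\quad\|W'(r)\|\le h^{-1/2},\quad\|W\|_{H^2((-R,R)\times\Omega)}\le C/h .
\end{equation}

For $0<\rho\le R$, call an open set $O\subset\Omega$ \emph{$\rho$-quiet} if $\|W\|_{L^2((-\rho',\rho')\times O)}$ is negligible for every $\rho'\in(0,\rho)$. If a ball $O$ is $\rho$-quiet, interpolation with \eqref{apriori} shows that $\|W\|_{H^1((-\rho',\rho')\times O)}$ is negligible. By the trace theorem, so is $\|W(0)\|_{L^2(O)}$.

\medskip
\emph{Step 2. We show that $\omega$ is $R$-quiet.}

The function $\theta\mapsto\chi_\omega e^{-(h/\sin\theta)A}\phi$ is holomorphic and bounded by $1$ for $0<\Re\theta\le\pi/2$. On the line $\Re\theta=\pi/2$ we have $\sin\theta\ge1$, so \eqref{small} applies. The three lines theorem gives
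\begin{equation}\label{lines}
\|\chi_\omega e^{-(h/\sin\theta)A}\phi\|\le e^{-R_1^2\Re\theta/(4h)} .
\end{equation}
Fix $\gamma>0$. For $\Re p=\gamma$ put $q\triangleq p/(1+p)$, so that $|q-1|\le1/(1+\gamma)$. Write $q=\sin\theta$ with $0<\Re\theta\le\pi/2$. Then
\[
\Re\theta\ge\sin(\Re\theta)=\frac{|q+1|-|q-1|}{2}\ge1-|q-1|\ge\frac{\gamma}{1+\gamma}.
\]
Since $h/q=h/p+h$, estimate \eqref{lines} becomes
\begin{equation}\label{line}
\|\chi_\omega e^{-(h/p)A}W(0)\|\le\exp\Big(-\frac{\gamma R_1^2}{4h(1+\gamma)}\Big)\qquad(\Re p=\gamma).
\end{equation}

Let $S(r)\triangleq\int_0^rW(s)\,ds$. By \eqref{kannai} and an integration by parts,
\[
\int_0^\infty e^{-ps}S(2\sqrt{hs})\,ds=\sqrt{\pi h}\;p^{-3/2}\,e^{-(h/p)A}W(0).
\]
We invert this Laplace transform on the line $\Re p=\gamma$, where $p^{-3/2}$ is integrable. By \eqref{line} and the oddness of $S$,
\[
\|\chi_\omega S(r)\|\le C_\gamma\exp\Big(\frac{\gamma}{4h}\Big(r^2-\frac{R_1^2}{1+\gamma}\Big)\Big)\qquad(r\in\mathbb R).
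\]
As $R_1<R$ and $\gamma>0$ are arbitrary, $\|\chi_\omega S(r)\|$ is negligible uniformly on compact subsets of $(-R,R)$. By \eqref{apriori}, for $\kappa>0$,
\[
\|\chi_\omega W(r)\|\le\kappa^{-1}\|\chi_\omega(S(r+\kappa)-S(r))\|+\kappa h^{-1/2}.
\]
Taking $\kappa=e^{-c/h}$ with a small $c>0$, we see that $\omega$ is $R$-quiet.

\medskip
\emph{Step 3. Let $0<b_0<b<\rho\le R$ and $\overline{B(x_0,b)}\subset\Omega$. We show that if $B(x_0,b_0)$ is $\rho$-quiet, then $B(x_0,b)$ is $(\rho-b)$-quiet.}

We may take $x_0=0$, and we write $B_b\triangleq B(0,b)$. Fix $\rho'\in(b,\rho)$ and put $I\triangleq(b-\rho',\rho'-b)$. Use polar coordinates with radius $s=|x|$. Let $\Delta_S$ be the spherical Laplacian, and let $P_k$ be the projection onto the spherical harmonics of degree at most $k$, where $k\ge1$. If $d=1$, then $\Delta_S=0$ and $P_k$ is the identity.

We first treat the low angular modes. The function $U\triangleq s^{(d-1)/2}P_kW$ of $(r,s)$ takes values in the range of $P_k$ in $L^2(\mathbb S^{d-1})$, whose norm we denote by $|\cdot|$. It satisfies
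\[
U_{ss}-U_{rr}=s^{-2}\Big(-\Delta_S+\frac{(d-1)(d-3)}4\Big)U .
\]
For $s\ge b_0/2$, the right side has norm at most $Ck^2|U|$. Set
\[
E(s)\triangleq\int_{|r|<\rho'-s}\big(|U_s|^2+|U_r|^2+k^2|U|^2\big)\,dr .
\]
When we differentiate $E$ and integrate by parts in $r$, the boundary terms are nonpositive. Hence $E'\le CkE$ on $[b_0/2,b]$. We apply Gronwall's inequality and average over the initial radius in $(b_0/2,b_0)$. This yields
\[
\|P_kW\|^2_{L^2(I\times B_b)}\le Ck^2e^{Ck}\|W\|^2_{H^1((-\rho',\rho')\times B_{b_0})},
\]
with $C$ independent of $k$ and $h$. The right side is negligible if $k\triangleq\lceil\beta/h\rceil$ and $\beta>0$ is small. We fix such a $\beta$.

It remains to treat $(1-P_k)W$ for $d\ge2$. The function $(\eta,x)\mapsto W(r+i\eta)(x)$ is harmonic in $\mathbb R\times\Omega$. Let $\delta\in(0,1)$ be smaller than the distance from $B_b$ to $\partial\Omega$. By \eqref{apriori} and the interior estimates for harmonic functions, $W(r)$ extends holomorphically to the complex $c_d\delta$-neighbourhood of $\overline{B_b}$, where $c_d>0$ depends only on $d$. The extension is bounded by $C_\delta e^{\delta^2/(4h)}$. Since $\Delta_S=\sum_{i<j}(x_i\partial_j-x_j\partial_i)^2$, Cauchy's inequalities on $m$ nested neighbourhoods give
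\[
\|(1-P_k)W(r)\|_{L^2(B_b)}\le k^{-2m}\|\Delta_S^mW(r)\|_{L^2(B_b)}\le C_\delta\,e^{\delta^2/(4h)}\Big(\frac{C_2m}{\delta k}\Big)^{2m},
\]
where $C_2$ depends only on $b$ and $d$. Choose $m\triangleq\lfloor\delta k/(eC_2)\rfloor$. The right side is then at most
\[
C_\delta\exp\Big(2+\frac{\delta^2}{4h}-\frac{2\beta\delta}{eC_2h}\Big),
\]
which is negligible for a small fixed $\delta$. This completes Step 3.

\medskip
\emph{Step 4. We show that each $x\in\Omega$ with $d_\omega(x)<R-\rho$, $\rho>0$, has a $\rho$-quiet neighbourhood.}

Take a path in $\Omega$ of length less than $R-\rho$ from $\omega$ to $x$. On it we can choose points $x_0\in\omega,x_1,\dots,x_n=x$ and radii $b_j>|x_{j+1}-x_j|$ such that $\overline{B(x_j,b_j)}\subset\Omega$ and $\sum_{j<n}b_j<R-\rho$. Starting from Step 2, we apply Step 3 to these balls in turn.

\medskip
\emph{Step 5. We reach the boundary and contradict \eqref{contra}.}

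By compactness, it suffices to show that each $x_*\in\overline{\omega^\ell}$ has a neighbourhood $B$ in $\mathbb R^d$ such that $\|W(0)\|_{L^2(B\cap\Omega)}$ is negligible. Put $\rho\triangleq(R-\ell)/2$. For $x_*\in\Omega$ the claim follows from Step 4.

Let $x_*\in\partial\Omega$, let $\nu$ be the outer unit normal at $x_*$, and put $x_0\triangleq x_*-\delta\nu$. Since $\partial\Omega$ is $C^2$, we can fix $\delta<\min\{\rho/20,1/8\}$ so small that $\overline{B(x_0,\delta/2)}\subset\Omega$ and $\Omega\cap B(x_0,8\delta)$ is star-shaped with center $x_0$. The latter set meets $\omega^\ell$. Hence $d_\omega<\ell+9\delta<R-\rho$ on $\overline{B(x_0,\delta/2)}$, and $B(x_0,\delta/2)$ is $\rho$-quiet by Step 4.

For $\sigma\ge h$, define
\[
U_\sigma(\eta,\cdot)\triangleq e^{-\sigma A}W(i\eta)=\int_{\mathbb R}G_\sigma(i\eta-r)W(r)\,dr .
\]
This function is harmonic in $\mathbb R\times\Omega$ and vanishes on $\mathbb R\times\partial\Omega$. We have $|G_\sigma(i\eta-r)|=e^{\eta^2/(4\sigma)}G_\sigma(r)$. Thus $\|U_\sigma(\eta,\cdot)\|\le e^{\eta^2/(4\sigma)}$, and splitting the integral at $|r|=\rho/2$ gives
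\[
\|U_\sigma(\eta,\cdot)\|_{L^2(B(x_0,\delta/2))}\le e^{\eta^2/(4\sigma)}\big(Ce^{-c/h}+e^{-\rho^2/(16\sigma)}\big).
\]
Fix $\Lambda\ge\max\{1,\rho^2/(16c)\}$, and let $\Lambda h\le\sigma\le2\Lambda h$. We apply Lemma~\ref{balls} in $D=(-1,1)\times\Omega$, with center $(0,x_0)$ and radii $\delta/2$, $2\delta$, $8\delta$. Then $\vartheta=1/2$, and
\[
\|U_\sigma\|^2_{L^2(D_{2\delta})}\le C\exp\Big(\frac{65\delta^2-\rho^2/4}{4\sigma}\Big).
\]
This is negligible, uniformly in $\sigma$. The extension of $|U_\sigma|$ by zero is subharmonic. By the mean value inequality, $U_\sigma(0,\cdot)=e^{-(\sigma+h)A}\phi$ is therefore negligible on $O\triangleq\Omega\cap B(x_0,3\delta/2)$.

The function $s\mapsto\chi_Oe^{-shA}\phi$ is holomorphic and bounded by $1$ for $\Re s>0$. We have shown that it is uniformly negligible on the fixed segment $[\Lambda+1,2\Lambda+1]$. By the two-constants theorem it is negligible at $s=1$, where it equals $\chi_OW(0)$. Since $x_*\in B(x_0,3\delta/2)$, the proof is complete.
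\end{proof}

\section{Asymptotics of the value}

\begin{proof}[Proof of Theorem~\ref{degree}]
We treat both parts together, with the notation
\[
\begin{array}{llll}
\mbox{in (i):}&\omega\triangleq\omega_1,&\delta\triangleq M_2,&\Gamma\triangleq\log M_1;\\[2pt]
\mbox{in (ii):}&\omega\triangleq\omega_1\setminus\overline{\omega_2},&\delta\triangleq M_2-M_1,&\Gamma\triangleq\frac12\log(1/\delta).
\end{array}
\]
Write $L\triangleq L(\omega)$. In both cases $\Gamma\to\infty$, and the assertion is that
\begin{equation}\label{goal}
V\,\Gamma/\delta\to\pi L^2/8 .
\end{equation}
The constants $C$ and the terms $o(1)$ below are uniform over all strategies and controls.

\medskip
\emph{Step 1. We reduce the pursuer's task to rejecting a disturbance of size $\delta$.}

Put $N\triangleq\delta e^\Gamma/\Gamma$. We claim that, for large $\Gamma$, the pursuer can ensure that $\|y(T/2)\|\le C\delta$ and
\begin{equation}\label{reduced}
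y'+Ay=\chi_\omega w+\chi_{\omega_2}v,\qquad\|v(t)\|\le(1+o(1))\delta\qquad\mbox{on }(T/2,T),
\end{equation}
where he may still choose $w$ freely subject to $\|w(t)\|\le N$.

In case (i) we have $N\le M_1$. He plays $0$ on $(0,T/2)$ and $w$ afterwards.

In case (ii), let $r_1$ be the radius given by Theorem~\ref{kind}(ii) for the horizon $T/2$, when both bounds equal $1$. Let $\|y_0\|\le r\triangleq M_2r_1/2$ and $M_1\ge M_2/2$. By scaling, there is a strategy $\alpha_0$ that captures at time $T/2$ when both bounds equal $M_1$. On $(0,T/2)$ the pursuer plays $\alpha_0[(M_1/M_2)u_2]$. The remaining part of $u_2$ has norm at most $\delta$, so $\|y(T/2)\|\le\delta T/2$ by linearity. On $(T/2,T)$ he plays
\[
u_1=\chi_\omega w-\frac{M_1-N^2/M_1}{M_2}\,\chi_{\omega_2}u_2 .
\]
This is admissible by orthogonality, as in \eqref{split}. The uncancelled part of $u_2$ has norm at most $\delta+N^2/M_1$, and $N^2=\delta/\Gamma^2$. This proves \eqref{reduced}.

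\medskip
\emph{Step 2. We prove the upper bound in \eqref{goal}.}

Fix $L<\ell<R<R'$ and $\varepsilon>0$. Let $C_0$ be the constant of Lemma~\ref{null}, and put
\[
\tau\triangleq\frac{\pi R'^2}{8\Gamma},\qquad\Lambda\triangleq\frac{8C_0}{\pi R^2},\qquad t_2\triangleq T-\tau,\qquad t_1\triangleq t_2-\Lambda\tau .
\]
For large $\Gamma$ we have $t_1>T/2$. Since $R<R'$, we also have
\begin{equation}\label{budget}
\delta e^{\pi R^2/(8\tau)}=o(N).
\end{equation}

The pursuer takes $w=0$ on $(T/2,t_1)$, so that $\|y(t_1)\|\le C\delta$. On $(t_1,t_2)$ he uses the control given by Lemma~\ref{null} for the initial state $y(t_1)$. It is admissible by \eqref{budget}, and it leads to
\[
y(t_2)=\int_{t_1}^{t_2}e^{-(t_2-t)A}\chi_{\omega_2}v(t)\,dt,\qquad\|y(t_2)\|\le2\Lambda\delta\tau .
\]
Every point at intrinsic distance less than $\ell-L$ from $\omega_2$ lies in $\omega^\ell$. By \eqref{kannai} and \eqref{speed}, applied to the set $\omega_2$, the operator $\chi_{\omega_2}e^{-\sigma A}\chi_{\Omega\setminus\omega^\ell}$ has norm at most $e^{-(\ell-L)^2/(4\sigma)}$. The same holds for its adjoint. Therefore
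\[
\|y(t_2)\|_{L^2(\Omega\setminus\omega^\ell)}=o(\delta\tau).
\]
On $(t_2,T)$ he uses the control given by Lemma~\ref{near} for $\chi_{\omega^\ell}y(t_2)$, with accuracy $\varepsilon/(2\Lambda)$. It is again admissible by \eqref{budget}. The disturbance on this last interval contributes at most $(1+o(1))\delta\tau$. Hence, for every $u_2\in\mathcal U_2$,
\[
\|y(T)\|\le(1+\varepsilon+o(1))\,\delta\tau .
\]
Letting $\varepsilon\to0$ and $R'\to L$, we obtain $\limsup V\Gamma/\delta\le\pi L^2/8$.

\medskip
\emph{Step 3. We construct two controls of the evader that agree until shortly before $T$.}

For the lower bound we may assume $L>0$. Fix $0<R<\ell<L$, and now put $\tau\triangleq\pi R^2/(8\Gamma)$. Fix a unit vector $\psi$ supported in the nonempty open set $\omega_2\cap\{d_\omega>\ell\}$. Let $\alpha$ be any strategy. We construct $u_2^\pm\in\mathcal U_2$, both zero on $(0,T-\tau)$. Write $u_1^\pm\triangleq\alpha[u_2^\pm]$, and let $y^\pm$ be the corresponding states. By the definition of a strategy, they have a common value $y_*$ at time $T-\tau$. We shall arrange that
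\begin{equation}\label{pm}
y^\pm(T)=e^{-\tau A}y_*+\int_{T-\tau}^Te^{-(T-t)A}\big(\chi_\omega u_1^\pm(t)\pm\rho^\pm(t)\psi\big)\,dt+\xi^\pm(T),
\end{equation}
where the scalar functions $\rho^\pm$ and the errors $\xi^\pm$ satisfy
\begin{equation}\label{pmbounds}
\rho^\pm(t)\ge\delta,\qquad\|\chi_\omega u_1^\pm(t)\|\le Ce^\Gamma\rho^\pm(t),\qquad\|\xi^\pm(T)\|\le\delta\tau^2 .
\end{equation}

In case (i), take $u_2^\pm=\pm M_2\psi$ on $(T-\tau,T)$, with $\rho^\pm=M_2$ and $\xi^\pm=0$.

In case (ii) we have $\chi_{\omega_1}=\chi_\omega+\chi_{\omega_2}$ a.e. The evader now neutralizes the pursuer on $\omega_2$ and pushes in the direction $\pm\psi$ with his remaining power. Put $\rho^\pm(t)\triangleq M_2-\|\chi_{\omega_2}u_1^\pm(t)\|$, and let $\xi^\pm$ solve
\[
(\xi^\pm)'+A\xi^\pm=f^\pm\triangleq\chi_{\omega_2}(u_1^\pm+u_2^\pm)\mp\rho^\pm\psi,\qquad\xi^\pm(T-\tau)=0 .
\]
Then \eqref{pm} holds. Take a partition $(s_j)$ of $[T-\tau,T]$, and define inductively $u_2^\pm\triangleq-M_2\mathbf n(\xi^\pm(s_j))$ on $(s_j,s_{j+1})$. On this interval,
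\[
\langle\xi^\pm(s_j),f^\pm(t)\rangle\le\|\chi_{\omega_2}\xi^\pm(s_j)\|\,\big(\|\chi_{\omega_2}u_1^\pm(t)\|-M_2+\rho^\pm(t)\big)=0 .
\]
For a fine partition, Lemma~\ref{shift} gives the third bound in \eqref{pmbounds}. The other two follow from
\[
\rho^\pm\ge M_2-\sqrt{M_1^2-\|\chi_\omega u_1^\pm\|^2}\ge\delta+\frac{\|\chi_\omega u_1^\pm\|^2}{2M_1}\ge\sqrt{\frac{2\delta}{M_1}}\,\|\chi_\omega u_1^\pm\|
\]
and $e^\Gamma=\delta^{-1/2}$.

\medskip
\emph{Step 4. We prove the lower bound in \eqref{goal}.}

Put
\[
X\triangleq y^+(T)-y^-(T),\qquad D\triangleq\int_{T-\tau}^T(\rho^++\rho^-)\,dt\ge2\delta\tau,
\]
and $w(t)\triangleq\chi_\omega(u_1^+-u_1^-)(T-\tau+t)$ for $0<t<\tau$. Since $\psi$ is fixed, $e^{-\sigma A}\psi\to\psi$ as $\sigma\to0$. So \eqref{pm} and \eqref{pmbounds} give
\[
\|X-Z_\tau w-D\psi\|=o(D),\qquad\|w\|_{L^1(0,\tau;L^2(\Omega))}\le Ce^\Gamma D=Ce^{\pi R^2/(8\tau)}D .
\]
In particular, $\|Z_\tau w\|\le\|X\|+2D$ for large $\Gamma$. As $\psi$ vanishes in $\omega^\ell$, Lemma~\ref{far} yields $|\langle Z_\tau w,\psi\rangle|\le o(1)(\|X\|+D)$. Consequently,
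\[
\|X\|\ge\langle X,\psi\rangle\ge D-o(1)(\|X\|+D),
\]
and hence $\|X\|\ge(2-o(1))\delta\tau$. One of the two states $y^\pm(T)$ therefore has norm at least $(1-o(1))\delta\tau$. Since $\alpha$ was arbitrary, $V\ge(1-o(1))\delta\tau$. Letting $R\to L$, we obtain $\liminf V\Gamma/\delta\ge\pi L^2/8$.

Together with Step 2, this proves \eqref{goal} and both parts of the theorem.
\end{proof}

\begin{Remark}\label{open}
Let $a=0$, and suppose that the pursuer knows $u_2$ in advance. Put $g\triangleq y(T;0,u_2)$, and let $\Pi$ be the spectral projection of $A$ onto $[0,\mu^2]$. Then $\|g-\Pi g\|\le M_2\mu^{-2}+e^{-T\mu^2}\|y_0\|$. Moreover $\Pi g=e^{-A/\mu}g'$ with $\|g'\|\le e^\mu\|g\|$. By Lemma~\ref{null} on $(T-1/\mu,T)$, a control of size at most $e^{(C_0+1)\mu}\|g\|$ cancels $\Pi g$. Choosing $\mu=(C_0+2)^{-1}\log M_1$, we find
\[
\sup_{u_2\in\mathcal U_2}\ \inf_{u_1\in\mathcal U_1}\|y(T;u_1,u_2)\|=O(1/\log^2M_1)\qquad(M_1\to\infty).
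\]
In particular, this bounds the loss of a first player with target $0$ in every Nash equilibrium of \cite{WYY}.
\end{Remark}

\end{document}
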